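# A Short Proof of the Error Bound for Deep Neural Network Risk Scores with Right Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2026) gave a non-asymptotic bound for the excess risk of a deep neural network risk score fitted to right censored data under a general loss. We give a short proof of this bound with the same constants. Given its membership, a risk set consists of its index subject and an independent sample, and the sizes of the risk sets satisfy a deterministic inequality. These two facts reduce the stochastic analysis to one elementary lemma, and they remove the need for a lower bound on the at-risk probability. We also show that the comparison network in one of the conditions must be read as a uniform approximant, which is how the original proof uses it.

**Keywords:** deep neural network, excess risk, risk set, survival analysis, symmetrization

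## 1. Introduction

A risk score orders subjects by how soon they are expected to fail. Under right censoring, it is usually fitted by comparing each subject who fails with the subjects still at risk at that time. Every term of the resulting loss contains an average over a random risk set. The terms are therefore dependent, and the standard theory of empirical risk minimization does not apply directly.

The best known loss of this kind is the negative log partial likelihood of Cox (1972). Kong and Nan (2014) proved oracle inequalities for its lasso version, and Zhong et al. (2022) and Ghosal et al. (2026) studied its minimization over deep neural networks (DNNs). Han et al. (2026) introduced a general loss that also covers a rank loss and the hinge loss of Wang et al. (2016). Their Theorem 1 bounds the excess risk of the DNN estimator by the sum of a risk-set error, an estimation error and an approximation error.

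This article gives a simpler proof of that theorem. The usual approach treats a risk-set average as a ratio of two empirical processes. We instead condition on which subjects are at risk. The average over a risk set of size $m$ is then, apart from one term, an ordinary sample mean, with error of order $m^{-1/2}$. The subject with the $j$th largest observed time has at least $j$ subjects at risk, so the average of these errors is of order $n^{-1}\sum_{j\le n}j^{-1/2}\le 2n^{-1/2}$. No denominator has to be estimated or bounded away from zero.

The argument relates to the closest earlier work as follows.

(i) The only previous proof known to us is that of Han et al. (2026, Appendix A.2). It estimates numerators and denominators separately and recombines them under a lower bound on the at-risk probability. It also converts absolute deviations to relative ones in order to apply Theorem 11.6 of Györfi et al. (2002), and twice distinguishes three cases. We need none of these steps, and we prove our one concentration inequality in full. Both proofs take the approximation rate from Shen et al. (2022), which is the only result we import.

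(ii) The intermediate loss, in which risk-set averages are replaced by their population values, appears in Kong and Nan (2014) and Han et al. (2026). Those papers, like Ghosal et al. (2026), assume a positive probability of remaining at risk at the end of the study. Our stochastic bound does not.

(iii) Conditioning on the sample points that fall in a set is a known device; see the "conditioning trick" of Lhaut et al. (2022). Balsubramani et al. (2019) bound empirical conditional probabilities in terms of the observed size of the conditioning set. Our lemma is the classical symmetrization and covering argument (Vapnik and Chervonenkis, 1971; Pollard, 1984). What we add is the application of these tools to each risk set, followed by the summation over ranks.

Section 2 recalls the estimator. Section 3 states the theorem and discusses its conditions in three examples, and Section 4 concludes. The proofs are in the Appendix.

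## 2. Estimation Method

Write $T$ for the failure time, $C$ for the censoring time and $\boldsymbol X\in[-a_1,a_1]^p$ for the covariates. Put $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The data $\boldsymbol O_i=(\boldsymbol X_i,\Delta_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(\boldsymbol X,\Delta,Y)$. The risk set of subject $i$ and its size are
$$R_i=\{k:Y_k\ge Y_i\},\qquad m_i=|R_i|.$$
Let $Q_y$ be the law of $\boldsymbol X$ given $Y\ge y$. It is defined for almost every value $y$ of $Y$.

Fix measurable functions $f$ and $h$. For a score $g$, the empirical and population risk-set averages are
$$\widehat\mu_{g,i}=\frac1{m_i}\sum_{k\in R_i}h\{g(\boldsymbol X_k)-g(\boldsymbol X_i)\},\qquad \mu_g(\boldsymbol x,y)=\int h\{g(\boldsymbol u)-g(\boldsymbol x)\}\,Q_y(d\boldsymbol u).$$
In this notation, the empirical and population losses of Han et al. (2026) are
$$PR_n(g)=\frac1n\sum_{i=1}^n\Delta_i f(\widehat\mu_{g,i}),\qquad PR(g)=E[\Delta f\{\mu_g(\boldsymbol X,Y)\}].$$
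The target $g^*$ is a minimizer of $PR$ with $g^*(\boldsymbol 0)=0$.

Let $\mathcal H=\mathcal H_{\mathcal D,\mathcal W,\mathcal B}$ be the class of rectified linear unit (ReLU) networks $g$ with at most $\mathcal D$ hidden layers, each of width at most $\mathcal W$, and with $\|g\|_\infty\le\mathcal B$ on $[-a_1,a_1]^p$. The estimator is
$$\widehat g=\check g-\frac1n\sum_{i=1}^n\check g(\boldsymbol X_i),\qquad \check g\in\operatorname*{argmin}_{g\in\mathcal H}PR_n(g).$$
Only differences of scores enter the loss, so $PR(\widehat g)=PR(\check g)$.

## 3. Theoretical Result and Examples

Let $\mathcal N(\epsilon,\mathcal F,L_1(P_n))$ denote the covering number of a class $\mathcal F$ for an $n$-point empirical measure $P_n$. Define
$$\mathcal G_{\boldsymbol x'}=\big\{h\{g(\cdot)-g(\boldsymbol x')\}:g\in\mathcal H\big\},\qquad \mathcal G_1=\{f\circ\mu_g:g\in\mathcal H\}.$$
The norm $\|h\|_\infty$ need only be taken over $[-2\mathcal B,2\mathcal B]$. The norms of $f$ and its derivative $\dot f$ need only be taken over an interval containing $h([-2\mathcal B,2\mathcal B])$. As usual, suprema and minimizers are assumed measurable.

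For positive integers $N$ and $L$, put
$$A=262\,a_1a_3\sqrt p\,\{N^2L^2\log_3(N+2)\}^{-1/p},$$
where $a_3$ is the constant in (C2) below. Let $g_0$ be any one network with
$$g_0\in\mathcal H,\qquad \|g_0-g^*\|_\infty\le A.\tag{1}$$
We prove that such a network exists under (C2) and (C4). The conditions are as follows.

**(C1)** For some $\tau>0$ and some positive $a_2\ge4(\log n/n)^{1/2}$, we have $P(Y\le\tau)=1$ and $P(Y=\tau)\ge a_2$.

**(C2)** For some $a_3>0$, the function $g^*$ is bounded by $a_3$ and is $a_3$-Lipschitz for the Euclidean norm. Moreover, $f$ is differentiable, and $f$, $\dot f$ and $h$ are bounded.

**(C3)** There are $a_4,a_5>0$ and $\Psi_j=\Psi_j(\mathcal W,\mathcal D)$, $j=1,2$, increasing in each argument, such that for $0<\epsilon<1$,
$$\mathcal N(\epsilon\|h\|_\infty,\mathcal G_{\boldsymbol x'},L_1(P_n))\le K_1(\epsilon),\qquad \mathcal N(\epsilon\|f\|_\infty,\mathcal G_1,L_1(P_n))\le K_2(\epsilon),$$
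where $K_j(\epsilon)=a_4\Psi_j(16ea_5)^{\Psi_j}\epsilon^{1-\Psi_j}$. The first bound holds for every $\boldsymbol x'$ and every $n$ points of the cube. The second holds for almost every sample $(\boldsymbol X_i,Y_i)_{i\le n}$.

**(C4)** $\mathcal W=3^{p+3}\max\{p\lfloor N^{1/p}\rfloor,N+2\}$, $\mathcal D=11L+18+2p$ and $\mathcal B\ge3a_3$.

**(C5)** For some $a_6>0$, we have $PR(g_0)-PR(g^*)\le a_6\|g_0-g^*\|_\infty$.

These are the conditions of Han et al. (2026), but the symbol $g_0$ has two meanings in that paper. It is introduced as a minimizer of $PR$ over $\mathcal H$. In their display (33) it is taken to satisfy (1), which approximation theory guarantees for some network but not necessarily for that minimizer. We keep property (1), the one their proof uses. This allows $g_0$ to be the minimizer in every case in which their display (33) is valid. With the first meaning alone the theorem is false, as Proposition 2 shows.

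**Theorem 1** *Let $\kappa=6+a_4+a_5$ and $f_j=\sqrt{\Psi_j\log n/n}$ for $j=1,2$.*

*(i) Suppose that (C3) holds and that $f$ and $h$ are as in (C2). With probability at least $1-2/n$,*
$$PR(\widehat g)-\inf_{g\in\mathcal H}PR(g)\le\sqrt\kappa\,\big(20\|\dot f\|_\infty\|h\|_\infty f_1+8\|f\|_\infty f_2\big).\tag{2}$$

*(ii) Suppose that (C1)–(C5) hold. With probability at least $1-2/n$,*
$$\begin{aligned}PR(\widehat g)-PR(g^*)\le{}&4\|\dot f\|_\infty\{2\|h\|_\infty(\log n/n)^{1/2}+l_1f_1\}/a_2^2+2l_2f_2\\&+262\,a_1a_3a_6\sqrt p\,\{N^2L^2\log_3(N+2)\}^{-1/p},\end{aligned}\tag{3}$$
*where*
$$\begin{aligned}l_1&=2\sqrt{80\|h\|_\infty(1+4\|h\|_\infty)^2/3}\,\sqrt{(1+\|h\|_\infty)(9+a_4+a_5)},\\ l_2&=\sqrt{160\|f\|_\infty(1+8\|f\|_\infty)^2/3}\,\sqrt{(1+\|f\|_\infty)(8+a_4+a_5)}.\end{aligned}$$

Part (ii) is the main theorem of Han et al. (2026), with failure probability $2/n$ in place of $8/n$. It follows from part (i) by adding the approximation error and enlarging the constants. All that is used from (C1) is $0<a_2\le1$. If the inequality in (C5) is known only for a minimizer $g_0$ of $PR$ over $\mathcal H$, part (i) still gives (3) with $a_6\|g_0-g^*\|_\infty$ as its last term. That term cannot in general be replaced by $a_6A$.

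**Proposition 2** *There are $f$, $h$, a distribution of $(\boldsymbol X,T,C)$ and constants independent of $n$ with the following properties for all large $n$. Conditions (C1)–(C4) hold, and the inequality in (C5) holds for every minimizer of $PR$ over $\mathcal H$. Such minimizers exist, yet (3) fails with probability one.*

The distinction does not affect the three examples of Han et al. (2026). In each of them, the inequality in (C5) holds for every $g\in\mathcal H$. To see this, write $d=\|g-g^*\|_\infty$.

*Example* **1.** For the hinge loss, $f(t)=t$ and $h(t)=\max(a+t,0)$. Since $h$ is 1-Lipschitz, $|\mu_g-\mu_{g^*}|\le2d$. We may take $a_6=2$.

*Example* **2.** For the rank loss, $f(t)=t$ and $h(t)=I(t>0)$. Assume, as they do, that (C1) holds and that $g^*(\boldsymbol X)$ has a density bounded by $c_4$. For an independent copy $\tilde{\boldsymbol X}$ of $\boldsymbol X$,
$$PR(g)-PR(g^*)\le a_2^{-1}P\{-2d<g^*(\tilde{\boldsymbol X})-g^*(\boldsymbol X)\le0\}\le 2c_4d/a_2.$$
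We may take $a_6=2c_4/a_2$.

*Example* **3.** For the partial likelihood, $f=\log$ and $h=\exp$. Both are $e^{2\mathcal B}$-Lipschitz on the relevant intervals, so we may take $a_6=2e^{4\mathcal B}$.

## 4. Discussion

Small risk sets give inaccurate averages, but few subjects have small risk sets. This is why the risk-set error can be bounded without a condition on the end of follow-up. The proof allows ties and assumes no independence between $T$ and $C$. Part (i) of Theorem 1 holds for any bounded class of scores that satisfies (C3).

The constant $a_2$ may still enter a particular application through $a_5$ or $a_6$, as in Example 2. We have not addressed the faster rates that curvature of the partial likelihood allows (Zhong et al., 2022; Ghosal et al., 2026). It would be interesting to know whether conditioning on risk sets also shortens those arguments.

## Appendix A. Technical proofs

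Sections A.1 and A.2 contain the whole proof of Theorem 1. Section A.3 is independent of them.

### A.1 A Maximal Inequality

**Lemma 3** *Let $V_1,\dots,V_m$ be independent and identically distributed, and let $\Phi$ be a class of functions with values in $[-M,M]$. Suppose that, almost surely, the vectors $(\phi(V_1),\dots,\phi(V_m))$, $\phi\in\Phi$, can be covered by at most $K$ balls of radius $M$ in the $\ell_1$ norm. Then for every $\Lambda>0$, with probability at least $1-2Ke^{-\Lambda}$,*
$$S:=\sup_{\phi\in\Phi}\Big|\sum_{k=1}^m\{\phi(V_k)-E\phi(V_k)\}\Big|\le M\big(2+\sqrt{8m\Lambda}\big).$$

**Proof** We may assume $m,M>0$. Take an independent copy $(V_k')$ of the sample and independent uniform signs $(\xi_k)$. For $\lambda>0$,
$$Ee^{\lambda S}\le E\exp\Big(\lambda\sup_\phi\Big|\sum_k\xi_k\{\phi(V_k)-\phi(V_k')\}\Big|\Big)\le E\exp\Big(2\lambda\sup_\phi\Big|\sum_k\xi_k\phi(V_k)\Big|\Big).$$
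The first step uses Jensen's inequality and the exchangeability of $V_k$ and $V_k'$. The second uses the triangle inequality and $e^{s+t}\le(e^{2s}+e^{2t})/2$.

Fix the sample. Truncating the coordinates of the centers $v$ to $[-M,M]$ preserves the cover, and the last supremum is at most $M+\max_v|\sum_k\xi_kv_k|$. Bound the maximum of the exponentials by their sum, and use $e^{|s|}\le e^s+e^{-s}$ and $Ee^{s\xi_k}\le e^{s^2/2}$. This gives
$$Ee^{\lambda S}\le2K\exp(2\lambda M+2\lambda^2mM^2).$$
Markov's inequality with $\lambda=M^{-1}\sqrt{\Lambda/(2m)}$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We may assume $n\ge3$.

*Step 1: covers.* Take $\epsilon=1/n$ in (C3). An $L_1(P_n)$ ball of radius $M/n$ is an $\ell_1$ ball of radius $M$. Deleting coordinates, or multiplying them by $\Delta_i$, does not increase $\ell_1$ distances. Hence Lemma 3 applies to

- the class $\mathcal G_{\boldsymbol x'}$ on any $m\le n$ points, with $M=\|h\|_\infty$ and $K=K_1(1/n)$;
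- the class $\{\Delta\cdot(f\circ\mu_g):g\in\mathcal H\}$ on $\boldsymbol O_1,\dots,\boldsymbol O_n$, with $M=\|f\|_\infty$ and $K=K_2(1/n)$.

Covering numbers are at least one, so letting $\epsilon\to0$ in (C3) shows that $\Psi_j\ge1$. Put $\Lambda_j=\kappa\Psi_j\log n\ge6$. From $\log(2a_4)\le a_4$, $\log\Psi_j\le\Psi_j$ and $\log(16ea_5)\le3+a_5$, we get
$$\log\{2n^2K_j(1/n)\}\le a_4+(4+a_5)\Psi_j+(\Psi_j+1)\log n\le\Lambda_j.$$
Each use of Lemma 3 with $\Lambda=\Lambda_j$ therefore fails with probability at most $n^{-2}$.

*Step 2: risk sets.* Fix $i$ and condition on $\boldsymbol O_i$ and $R_i$. Given $\boldsymbol O_i$, specifying $R_i$ imposes a separate constraint, $Y_k\ge Y_i$ or $Y_k<Y_i$, on each of the other independent observations. Thus the $\boldsymbol X_k$ with $k\in R_i\setminus\{i\}$ are conditionally independent with common law $Q_{Y_i}$.

Apply Lemma 3 to these $m_i-1$ points and the class $\mathcal G_{\boldsymbol X_i}$. The remaining term $k=i$ changes the centered sum by at most $2\|h\|_\infty$. So with probability at least $1-n^{-2}$, conditionally and hence unconditionally,
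$$\sup_{g\in\mathcal H}|\widehat\mu_{g,i}-\mu_g(\boldsymbol X_i,Y_i)|\le\|h\|_\infty\frac{4+\sqrt{8m_i\Lambda_1}}{m_i}\le5\|h\|_\infty\sqrt{\frac{\Lambda_1}{m_i}}.\tag{4}$$

List the subjects in decreasing order of $Y_i$, breaking ties arbitrarily. The risk set of the $j$th subject contains the first $j$ subjects, so
$$\sum_{i=1}^n m_i^{-1/2}\le\sum_{j=1}^n j^{-1/2}\le2\sqrt n.$$
Let $PR_n'(g)=n^{-1}\sum_i\Delta_if\{\mu_g(\boldsymbol X_i,Y_i)\}$. If (4) holds for every $i$, the mean value theorem now gives
$$\sup_{g\in\mathcal H}|PR_n(g)-PR_n'(g)|\le10\|\dot f\|_\infty\|h\|_\infty\sqrt{\Lambda_1/n}.\tag{5}$$

*Step 3: proof of (i).* The quantity $PR_n'(g)$ is a sample mean with expectation $PR(g)$. By Lemma 3, with probability at least $1-n^{-2}$,
$$\sup_{g\in\mathcal H}|PR_n'(g)-PR(g)|\le\|f\|_\infty\frac{2+\sqrt{8n\Lambda_2}}n\le4\|f\|_\infty\sqrt{\Lambda_2/n}.\tag{6}$$
Thus (5) and (6) both hold outside an event of probability at most $(n+1)/n^2\le2/n$. Because $\check g$ minimizes $PR_n$ and $PR(\widehat g)=PR(\check g)$,
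$$PR(\widehat g)-\inf_{g\in\mathcal H}PR(g)\le2\sup_{g\in\mathcal H}|PR_n(g)-PR(g)|.$$
Since $\sqrt{\Lambda_j/n}=\sqrt\kappa f_j$, this proves (2).

*Step 4: proof of (ii).* We use the following case of Theorem 1.1 of Shen et al. (2022).

> For positive integers $N,L$ and a $b$-Lipschitz function on $[0,1]^p$, there is a ReLU network of width $3^{p+3}\max\{p\lfloor N^{1/p}\rfloor,N+2\}$ and depth $11L+18+2p$ whose uniform distance from that function on $[0,1]^p$ is at most $131\,b\sqrt p\,\{N^2L^2\log_3(N+2)\}^{-1/p}$.

Rescaled to $[0,1]^p$, the function $g^*$ is $2a_1a_3$-Lipschitz, and the rescaling can be absorbed into the first layer. So some network of the size in (C4) lies within $A$ of $g^*$. If $A\le2a_3$, this network is bounded by $3a_3\le\mathcal B$ and satisfies (1). Otherwise the zero network satisfies (1). Hence $g_0$ exists, and (C5) gives
$$\inf_{g\in\mathcal H}PR(g)-PR(g^*)\le PR(g_0)-PR(g^*)\le a_6A.$$
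Add this to (2). The definitions give $l_1\ge10\|h\|_\infty\sqrt\kappa$ and $l_2\ge7\|f\|_\infty\sqrt\kappa$, and $a_2\le1$. The sum is therefore at most the right side of (3). ∎

### A.3 Proof of Proposition 2

Take $p=a_1=a_3=L=1$, $N=33$ and $\mathcal B=3$, with $\mathcal W$ and $\mathcal D$ as in (C4). Then $A<1/4$. A hidden layer splits each affine piece into at most $\mathcal W+1$ pieces, so every $g\in\mathcal H$ has at most $J=(\mathcal W+1)^{\mathcal D}$ affine pieces. Define
$$g^*(x)=\frac{\sin(2\pi Jx)}{2\pi J}\quad(-1\le x\le0),\qquad g^*(x)=x\quad(0\le x\le1).$$
This function is 1-Lipschitz and bounded by 1.

Let $x_1<\dots<x_{2J}$ be the points of $[-1,0]$ at which the sine equals $\pm1$, and let $x_{2J+1}=0$ and $x_{2J+2}=1$. Give $X$ mass proportional to $2^j$ at $x_j$, so that distinct subsets of these points have distinct probabilities. Let $C=1$, and let $T=1$ if $X=0$ and $T=2$ otherwise. Then $Y=1$ and $\Delta=I(X=0)$, and (C1) holds for large $n$ with $\tau=a_2=1$. With $h(t)=I(t>0)$ and $q=P(X=0)$,
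$$PR(g)=qf\{u(g)\},\qquad u(g)=P\{g(X)>g(0)\}.$$

The number $u(g)$ determines the set $\{j:g(x_j)>g(0)\}$. If $u(g)=u(g^*)$, then $g(x_1),\dots,g(x_{2J})$ alternately fall and rise, which requires at least $2J-1>J$ pieces. So no $g\in\mathcal H$ has $u(g)=u(g^*)$.

Choose a smooth, compactly supported $f$ that equals 0 at $u(g^*)$, equals 1 at 0, and equals 2 at the finitely many other subset probabilities. Then $g^*$ minimizes $PR$, with $PR(g^*)=0$, and (C2) holds. The minimizers over $\mathcal H$ are the networks with $u(g)=0$, such as the zero network, and they have $PR(g)=q$. Each has $g(1)\le g(0)$, whereas $g^*(1)-g^*(0)=1$, so $\|g-g^*\|_\infty\ge1/2$. The inequality in (C5) therefore holds for all of them with $a_6=2q$.

It remains to check (C3). Every member of $\mathcal G_{x'}$ or $\mathcal G_1$ is a function of $x$ with values in $\{0,1,2\}$. On each affine piece of $g$ it can change only where $g$ passes one of at most $2J+2$ levels. It is thus a step function on at most $r=J(2J+3)$ intervals.

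Given $P_n$ and $0<\eta<1$, use quantiles to partition $[-1,1]$ into $O(1/\eta)$ cells, each a single point or an interval of mass at most $\eta$. On each cell, replace the step function by its value at a fixed point of that cell. This changes it by at most $2r\eta$ in $L_1(P_n)$ and leaves $O(\eta^{-r})$ possible functions, with a constant depending only on $r$. So (C3) holds with $\Psi_1=\Psi_2=r+1$, $a_5=1$ and some $a_4$ independent of $n$.

For every sample, the left side of (3) is at least $q$. As $n\to\infty$, the right side tends to $2qA<q/2$. ∎
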